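# Few-body Hamiltonians with the spectrum of two-dimensional gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-dimensional gravity has a rigid spectral edge, which few-body ensembles with polynomially many random couplings are believed to lack. We prove that neither few-body structure nor the number of couplings is an obstruction. For every large integer $S$ we construct a five-body Hamiltonian on $\mathrm{poly}(S)$ qubits whose only disorder consists of independent $\pm1$ fields. Its partition function has the cumulants of Jackiw–Teitelboim gravity at entropy $S$, to all orders in the genus expansion. Its first levels have Airy statistics about a nonrandom edge, and their fidelity susceptibilities under a particular two-qubit perturbation follow the random matrix law. The construction extends to one-matrix integrals with Lipschitz potentials computable in polynomial space. The Hamiltonians are fine-tuned and not geometrically local, and the gravitational energy unit is exponentially small. A second construction realizes the edge statistics and susceptibilities at an inverse polynomial energy scale.

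---

*Introduction:—* Jackiw–Teitelboim (JT) gravity has two quantum descriptions. The SYK model is a few-body system and reproduces the disk amplitude. The matrix integral of Saad, Shenker and Stanford reproduces every topology, but has exponentially many random parameters and no few-body structure. Those authors did not expect any $k$-local theory to match the JT amplitudes beyond universal short-range correlations [1, Sec. 6.1].

Altland *et al.* [2] attributed the mismatch to a distinction between *dense* and *sparse* ensembles. A sparse ensemble has polynomially many random couplings, each of which moves exponentially many levels, so its edge should fluctuate by far more than a level spacing. Altland, van der Heijden, Micklitz, Rozali and Telles de Miranda [3] then characterized a "universality class of the first levels" (UFL) through the positions and fidelity susceptibilities of the lowest states; see also [4]. They found this class in random matrices and in gravity, and identified its absence from few-body boundary theories as a weak link in low-dimensional holography.

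Here we show that sparse five-body ensembles can belong to the UFL and reproduce the whole JT genus expansion. The main observation is that the $D$ eigenvalues of a matrix integral can be generated in increasing order with only $\mathrm{polylog}(D)$ bits of memory. A pseudorandom generator [5] then reduces the randomness to $\mathrm{polylog}(D)$ signs, and a Feynman–Kitaev clock [6] turns the output into a many-body spectrum. No complexity-theoretic assumption is used.

The closest rigorous result we know is Ippoliti's proof of a spectral ramp in a symmetry sector of a geometrically local Hamiltonian [7]. It concerns times proportional to the system size, which do not resolve individual levels. It uses the periodic clock of Ippoliti and Long [8], as we do. Gravitational genus expansions have also been obtained from a particle in a random potential [9] and, for topological gravity, from Mellin averages of deterministic matrices [10]. Neither is a few-body qubit ensemble. Matrices built from few random bits were shown to obey the semicircle law in [11]. The connection between polynomial space and exponentially small energies is due to Fefferman and Lin [12].

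*Sparse ensembles and their first levels:—* By a *sparse ensemble* on $N$ qubits we mean

$$
H(J)=H_0+\tfrac12\sum_{a\in\mathcal R}(1-J_a\sigma^z_a). \tag{1}
$$

The $J_a$ are independent uniform signs, attached to a subset $\mathcal R$ of the qubits called the seed. The nonrandom operator $H_0$ is a sum of $O(N^2)$ terms of norm at most two, each acting on at most five qubits.

We choose a nonrandom origin $E_*$ and unit $\kappa>0$. Let $E_1\le E_2\le\cdots$ be the eigenvalues of $(H-E_*)/\kappa$, with eigenstates $|i\rangle$. The partition function and the fidelity susceptibilities for a perturbation $Y$ are

$$
Z(\beta)=\sum_i e^{-\beta E_i},\qquad \chi_i=\sum_{j\ne i}\frac{|\langle j|Y|i\rangle|^2}{(E_j-E_i)^2}.
$$

Both sums run over the full Hilbert space.

A sequence of ensembles *belongs to the UFL with spacing $\Delta$* if there are a two-qubit operator $Y$ and a nonrandom $\gamma>0$ such that, jointly for finitely many $i$,

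$$
\Big(\frac{E_i}{\Delta},\frac{\chi_i}{\gamma}\Big)\Longrightarrow\Big(a_i,\sum_{j\ne i}\frac{|\xi_{ij}|^2}{(a_j-a_i)^2}\Big). \tag{2}
$$

Here $a_1<a_2<\cdots$ is the Airy point process of the lower GUE edge. The $\xi_{ij}=\bar\xi_{ji}$ are standard complex Gaussians, independent for $i<j$ and independent of the $a_i$. This is the limit for a GUE matrix perturbed by another GUE matrix, whose susceptibility at fixed energy is computed in [3].

**Theorem 1 (matrix integrals).** *Let $q\in\{1,2,4\}$, let $D\le2^n$ be a power of two, and let $I\subset[-2^n,2^n]$ be an interval with integer endpoints. Let $\lambda_1<\dots<\lambda_D$ in $I$ have density proportional to*

$$
\prod_{i<j}|\lambda_i-\lambda_j|^q\prod_i e^{-V(\lambda_i)}. \tag{3}
$$

*Assume that $|V'|\le2^n$, and that a fixed algorithm with $\mathrm{poly}(n)$ bits of parameters evaluates $V$ to $b$ binary places in space $\mathrm{poly}(n,b)$.*

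*For large $n$ there is a sparse ensemble with $n\le N\le\mathrm{poly}(n)$ and $\kappa\ge2^{-\mathrm{poly}(n)}$ such that $E_1,\dots,E_D\in I$, $E_{D+1}\ge2^N$, and*

$$
\Big|\Big\langle F\Big(\sum_{i\le D}f_i(E_i)\Big)\Big\rangle-\Big\langle F\Big(\sum_{i\le D}f_i(\lambda_i)\Big)\Big\rangle\Big|\le2^{-n} \tag{4}
$$

*for all $f_i:I\to[-2^n,2^n]^n$ and $F:\mathbb R^n\to[-1,1]$ with Lipschitz constants at most $2^n$ in the maximum norm.*

One ensemble passes all these tests at once. They include smooth functions of any $n$ individual levels, and the form factor of the band at times up to $2^n$. Since $n$ may greatly exceed $\log D$, the agreement extends far below the level spacing.

The JT amplitudes [1] are

$$
Z_{0,1}=\frac{e^{\pi^2/\beta}}{4\sqrt\pi\,\beta^{3/2}},\qquad Z_{0,2}=\frac{\sqrt{\beta_1\beta_2}}{2\pi(\beta_1+\beta_2)},
$$

and, for $2g-2+k>0$,

$$
Z_{g,k}=\int_{\mathbb R_+^k}V_{g,k}(b)\prod_{i=1}^k\frac{e^{-b_i^2/4\beta_i}}{2\sqrt{\pi\beta_i}}\,b_i\,db_i .
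$$

The Weil–Petersson volumes are normalized by $V_{1,1}=(b^2+4\pi^2)/48$.

**Theorem 2 (JT gravity).** *For every large integer $S$ there is a sparse ensemble with $N\le\mathrm{poly}(S)$ and $\kappa\ge2^{-\mathrm{poly}(S)}$ with the following properties as $S\to\infty$.*

*(a) For all fixed $k\ge1$, $G\ge0$ and $\beta_i>0$,*

$$
\langle Z(\beta_1)\cdots Z(\beta_k)\rangle_c=\sum_{g=0}^Ge^{(2-2g-k)S}Z_{g,k}+O\big(e^{-(2G+k)S}\big). \tag{5}
$$

*(b) It belongs to the UFL with $\Delta=(2e^{-S})^{2/3}$.*

*(c) It satisfies (4), with $n=S^3$, for the finite JT matrix integral defined in the end matter.*

In these two theorems the unit $\kappa$ is exponentially small compared with the couplings. The UFL itself does not require this.

**Theorem 3 (polynomial energy scale).** *For large $D=2^n$ there are a sparse ensemble with $N\le\mathrm{poly}(n)$ and an integer $T\le N$ such that the lowest $D$ eigenvalues of $H(J)$ are $e(x_i)$, where*

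$$
e(x)=2-2\cos\frac{6+x}{40T}.
$$

*Any $n$ of the $x_i$ have the joint distribution function of the corresponding eigenvalues of a $D\times D$ GUE matrix with edges $\pm2$, up to errors $O(D^{-8})$ in its arguments and value. All other eigenvalues exceed $1/(5T^2)$. The ensemble belongs to the UFL with $\kappa\asymp T^{-2}$ and $\Delta=D^{-2/3}$.*

*A log-gas with short memory:—* We begin the proof of Theorem 1. After rescaling and multiplying $n$ by a constant, we may assume $I=[0,1]$ and $V(0)=0$. Put $m=20n$.

**Lemma 1.** *There are numbers $x_1(J)<\dots<x_D(J)$ in $[0,1]$, depending on $O(n^4)$ random signs and computable from $(i,J)$ in polynomial space, which satisfy (4) in place of the $E_i$ with error $O(2^{-3n})$.*

*Proof. Discretization.* Conditionally on the other points, one unordered point of (3) has density proportional to $|P|^qe^{-V}$, with $P$ a polynomial of degree less than $D$. On an interval of length $2^{-n}$, the potential varies by at most one. By Markov's polynomial inequality, $|P|$ is at least half its maximum over that interval on a subinterval of length $2^{-n}/4D^2$. The conditional density is therefore at most $CD^22^n$.

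With $\eta=2^{-8n}$, a gap smaller than $2\eta$ consequently has probability $O(2^{-3n})$. Round all points down to the grid $2^{-m}\mathbb Z$. On a cell whose grid points are $\eta$-separated, the logarithm of (3) varies by

$$
O\big(2^{-m}(D^2/\eta+D2^n)\big)=O(2^{-10n}).
$$

Thus the rounded law is within total variation $O(2^{-3n})$ of the lattice gas with weight (3) and minimal distance $\eta$. Rounding changes a test by at most $2^{3n-m}$.

*Compression of the interaction.* We use an exponential sum, as in [13]. For $1\le y\le2^m$,

$$
\ln y=\int_{\mathbb R}\big(e^{-e^u}-e^{-ye^u}\big)\,du .
$$

On $|\mathrm{Im}\,u|\le\pi/4$ the integrand is analytic and bounded by $\min(ye^{\mathrm{Re}\,u},\,2\exp(-e^{\mathrm{Re}\,u}/\sqrt2))$. Its $L^1$ norm on horizontal lines is $O(m)$. By Poisson summation, the trapezoidal rule with step $1/m$ has error $O(me^{-\pi^2m/2})$. Discarding $|u|>2m$ gives

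$$
\ln y=\text{const}-\frac1m\sum_{|j|\le2m^2}e^{-s_jy}+O(2^{-m}),\qquad s_j=e^{j/m}. \tag{6}
$$

The constant is irrelevant at fixed particle number.

Scan the sites $t=0,\dots,2^m-1$, with occupations $\omega_t\in\{0,1\}$. By (6), a particle at $t$ interacts with all earlier ones through the numbers

$$
A_j(t)=\sum_{t'<t}\omega_{t'}e^{-s_j(t-t')},\qquad A_j(t+1)=e^{-s_j}\big(A_j(t)+\omega_t\big).
$$

Round each update to $2m$ binary places. The updates are contractions, so the accumulated error is $O(2^{-m})$. Let the *state* consist of these rounded numbers, the particle count, and the position of the last particle. It occupies $O(m^3)$ bits.

Give an empty site weight one and an occupied site weight

$$
\exp\Big(-V(t2^{-m})-\frac qm\sum_jA_j(t)\Big).
$$

Give weight zero to violations of the minimal distance, to counts above $D$, and to final counts other than $D$. Up to normalization, the product of these weights is the lattice gas weight times $1+O((D^2+Dm)2^{-m})$.

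*Sampling.* Under the product weight the state is a Markov chain. Its transition probabilities are determined by partition sums over the remaining sites. Each such sum is obtained from a product of at most $2^m$ nonnegative matrices of dimension $2^{O(m^3)}$.

An entry of the product can be computed by splitting it in half and looping over the intermediate state, as in Savitch's theorem [14]. The recursion has depth $m$. There are no subtractions, so floating-point numbers with $O(m^4)$ digits give relative error below $2^{-3m}$ and detect zeros exactly. The transition probabilities are therefore computable in polynomial space.

Sample each transition with $2m$ fresh bits, keeping forced transitions exact. This costs $O(2^{-m})$ in total variation, and every bit string produces exactly $D$ particles.

*Removing the randomness.* Nisan's theorem [5] concerns programs that read $R$ blocks of $b$ bits once, in order, and retain $s$ bits between blocks. Their transition functions are arbitrary. It supplies a single generator with seed length

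$$
O\big((s+b+\log(R/\varepsilon))\log R\big)
$$

that changes the acceptance probability of every such program by at most $\varepsilon$. Each output block is computable in time polynomial in the seed length.

Append to our state the $n$ running sums in (4), rounded to $m$ places. This adds $O(m^2)$ bits. The final value of $F$ is an integral of threshold tests, so the theorem applies with $R=2^m$, $s=O(m^3)$ and $\varepsilon=2^{-m}$. The generator does not depend on the test. To compute $x_i(J)$, run the sampler on the generator's output until the $i$th particle appears. ∎

*From computation to spectrum:—* Let $U=U_T\cdots U_1$ be a circuit of gates on at most three qubits, in which seed qubits occur only as controls. Let $\mathcal A$ be a set of ancillas, and let $\Pi$ project onto their all-zero state. Add a ring of $T$ clock qubits with occupations $p_t$, and define

$$
H_0=\sum_{t=1}^T\Big[p_t+p_{t-1}-\big(\sigma_t^+\sigma_{t-1}^-U_t+\text{h.c.}\big)\Big]+\Big(\sum_tp_t-1\Big)^2+p_0\sum_{a\in\mathcal A}|1\rangle\langle1|_a . \tag{7}
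$$

This has the form required in (1).

**Lemma 2.** *Fix the seed to $J$. Suppose that $\mathcal G\subset\operatorname{ran}\Pi$ is $U$-invariant and that, for some integer $\tau\ge0$,*

$$
\sum_{j=0}^{\tau}\|(1-\Pi)U^jv\|^2\ge\|v\|^2\qquad(v\perp\mathcal G). \tag{8}
$$

*Each eigenvector $Uv=e^{i\theta}v$ in $\mathcal G$ gives eigenstates of $H(J)$,*

$$
T^{-1/2}\sum_{t=0}^{T-1}e^{-i\varphi t}|t\rangle\otimes U_t\cdots U_1v,\qquad\varphi=\frac{\theta+2\pi l}T,\quad l\in\mathbb Z_T, \tag{9}
$$

*with energies $2-2\cos\varphi$. On the complement of these states, $H(J)\ge\Gamma=[4(\tau+1)^3T^2]^{-1}$.*

*Proof.* Each bracket in (7) is nonnegative. The clock particle number and the seed spins are conserved. Sectors with a wrong seed, or with particle number different from one, have energy at least one.

In the remaining sector write a state as $\sum_t|t\rangle\otimes U_t\cdots U_1v_t$. Its energy is

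$$
h=\sum_{t=1}^{T-1}\|v_t-v_{t-1}\|^2+\|v_0-Uv_{T-1}\|^2+\langle v_0,Pv_0\rangle,
$$

where $P=\sum_{a\in\mathcal A}|1\rangle\langle1|_a\ge1-\Pi$. The subspace $\mathcal G$ reduces $U$ and $P$, and Fourier transformation on it gives (9).

For a normalized state with all $v_t\perp\mathcal G$, Cauchy–Schwarz bounds both $\|v_t-v_0\|$ and $\|Uv_0-v_0\|$ by $\sqrt{Th}$. Hence $\|(1-\Pi)U^jv_0\|\le(j+1)\sqrt{Th}$. By (8), $\|v_0\|^2\le(\tau+1)^3Th$. It follows that $1=\sum_t\|v_t\|^2\le4(\tau+1)^3T^2h$. ∎

*Proof of Theorem 1.* Store $i$ in an index register of $\log_2D$ qubits. Let $y_i$ be $\sqrt{x_i(J)}$, rounded down to $m$ places. By Lemma 1, a machine with read-only input $(i,J)$ and $s=\mathrm{poly}(n)$ configuration bits computes $y_i$. Let $\Phi$ be its step map. We take the initial configuration to be zero and halting configurations to be fixed, so $\Phi^{2^s}(0)$ contains $y_i$.

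We make the computation reversible by Bennett's recursion [15]. On $s$-bit work registers $a,b,w_0,\dots,w_{s-1}$, set

$$
\mathcal P_0(a,b):\ b\mapsto b\oplus\Phi(a),\qquad\mathcal P_{j+1}(a,b)=\mathcal P_j(a,w_j)\,\mathcal P_j(w_j,b)\,\mathcal P_j(a,w_j).
$$

If the $w_j$ start at zero, $\mathcal P_s$ adds $\Phi^{2^s}(a)$ to $b$ and restores them. It consists of $3^s$ instructions, and the ternary digits of $c$ determine instruction number $c$.

Our program runs $\mathcal P_s$, applies the phase $e^{i\varepsilon y_i}$ controlled on the digits in $b$, and runs $\mathcal P_s$ again. It then idles until $\tau$ instructions have elapsed, where $\tau$ is the least power of two above $2^m(2\cdot3^s+1)$.

Introduce a counter $c\in\mathbb Z_\tau$. One application of $U$ does three things:

1. It flips a flag ancilla if $c=0$ and some work register is nonzero.
2. It executes instruction $c$.
3. It increments $c$.

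This requires polynomially many NOT, Toffoli and controlled-phase gates, with scratch ancillas that are restored when they start at zero. Let $\mathcal A$ consist of the scratch ancillas and the flag. Neither $T$ nor $N$ depends on $\varepsilon$, so we may take $\varepsilon=2^{-2N}$.

The operator $U$ permutes basis states up to phases. Let $\mathcal G$ be spanned by the $D$ orbits that start with zero counter, work registers and ancillas. Suppose a basis state has zero ancillas at all times $0,\dots,\tau$. Its counter passes through zero without raising the flag, so it lies on one of these orbits. Since the form in (8) is diagonal in this basis, (8) follows.

Orbit $i$ has length $\tau$ and total phase $\varepsilon y_i$. The energies in Lemma 2 are therefore

$$
2-2\cos\frac{\varepsilon y_i+2\pi l}{\tau T},\qquad l\in\mathbb Z_{\tau T}.
$$

Those with $l\ne0$ exceed $\Gamma$. Choose $E_*=0$ and $\kappa=(\varepsilon/\tau T)^2$. The levels with $l=0$ become $E_i=x_i(J)+O(2^{-m})\in[0,1]$. All others are at least $\Gamma/\kappa\ge2^{2N}$, because $\tau\le2^N$. Lemma 1 gives (4), and we undo the rescaling of $I$. ∎

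*State geometry and fidelity susceptibility:—* To control matrix elements, begin the circuit with a random circuit $W$ on the index register, followed by its exact inverse. Additional seed bits select the gates of $W$. This leaves the operator $U$ unchanged, so the preceding argument applies with the enlarged $T$ and $N$. If $W$ is completed at clock position $t_*$, set

$$
Y=p_{t_*}\sigma_1^z,
$$

where qubit 1 belongs to the index register.

On $d$ qubits, random circuits of size $\mathrm{poly}(d,k,\log(1/\epsilon))$ over a fixed universal, inverse-closed gate set with algebraic entries form $\epsilon$-approximate unitary $k$-designs [16]. We take $k=d=\log_2D$ and $\epsilon=D^{-4d}$. Polynomially many signs implement the gate choices to this accuracy.

**Lemma 3.** *Let $D\to\infty$, $\Delta\to0$ and $\gamma=(T^2D\Delta^2)^{-1}$. The limit (2) holds under the following conditions.*

*(i) The first levels $E_i/\Delta$ converge jointly to the $a_i$, and $\sum_{K<j\le D}(1+E_j^2/\Delta^2)^{-1}\to0$ in probability as first $D$ and then $K$ tend to infinity.*

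*(ii) There is an orthonormal basis $u_i$ of the index register such that $(E_i,u_i)_{i\le D}$ is independent of $W$ and*

$$
T|\langle j|Y|i\rangle|=|\langle u_j,W^\dagger\sigma_1^zWu_i\rangle|+O(D^{-1})\qquad(i,j\le D).
$$

*(iii) $E_{D+1}$ is bounded below by a positive constant, and $\gamma E_{D+1}^2\to\infty$.*

*Proof.* Put $\zeta_{ij}=\sqrt D\langle u_j,W^\dagger\sigma_1^zWu_i\rangle$. For Haar $W$, finitely many columns are obtained by orthonormalizing independent Gaussian vectors. Since $\sigma_1^z$ is traceless, the central limit theorem shows that the $\zeta_{ij}$, $i<j\le K$, converge to independent standard complex Gaussians. Concentration on the sphere gives convergence of all moments. Moreover, $\langle|\zeta_{ij}|^2\rangle=D^2/(D^2-1)$ for all $i\ne j$.

The design has the same limiting moments, hence the same Gaussian limit, and its second moments are uniformly bounded. The terms $j\le K$ of $\chi_i/\gamma$ therefore converge to those in (2).

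Conditionally on the levels, the terms $K<j\le D$ have mean at most $C\sum_{K<j\le D}\Delta^2/(E_j-E_i)^2$. This tends to zero in probability by (i). The terms $j>D$ contribute at most $\gamma^{-1}(E_{D+1}-E_i)^{-2}$, which vanishes by (iii). ∎

The GUE satisfies (i). Its first levels converge to the Airy process [17], and its mean counting function differs from the semicircle prediction by $O(1)$ uniformly [18]. The mean number of rescaled levels below $a\ge0$ is thus at most $C(1+a)^{3/2}$, and the levels above $a$ contribute $O(a^{-1/2})$ in mean to the sum in (i).

*Gravity:—* The remaining ingredient of Theorem 2 is a JT matrix integral of controlled size. We prove the following in the end matter.

**Proposition.** *For large integers $S$ there is an ensemble (3) with $q=2$, $D=2^{S^2}$ and $\min I=-1$ that satisfies the hypotheses of Theorem 1 with $n=S^3$. The sums $\sum_ie^{-\beta\lambda_i}$ satisfy (5), and the $\lambda_i$ satisfy condition (i) with $\Delta=(2e^{-S})^{2/3}$.*

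*Proof of Theorem 2.* Apply Theorem 1 to this ensemble, with $W$ included. This gives (c).

Levels above the band contribute at most $2^Ne^{-\beta2^N}$ to $Z(\beta)$. A mixed moment of order at most $k$ of the band partition functions is $O(D^k)$ times an admissible test. The cumulants therefore differ from those of the matrix integral by $D^{O(k)}2^{-S^3}$. This is smaller than every power of $e^{-S}$, which proves (a).

Condition (i) transfers through (4). Because the program idles for all but a fraction $2^{-m}$ of its cycle, the eigenvector of $U$ belonging to $E_i$ is within $O(2^{-m/2})$ of

$$
|i\rangle_{\rm index}\otimes|\text{uniform counter}\rangle\otimes|0\rangle .
$$

Formula (9) now gives (ii). Condition (iii) follows from $E_{D+1}\ge2^N$, $D\le2^N$ and $T\le N$. Lemma 3 proves (b). ∎

*Polynomial energy scale:—* For the GUE, the exponentially long computation can be avoided.

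*Proof of Theorem 3.* The GUE spectrum is that of a tridiagonal matrix $X$ with independent entries [19]. Its diagonal entries $\alpha_j$ are $\mathcal N(0,1/D)$, and its off-diagonal entries $b_j>0$ satisfy $Db_j^2\sim\mathrm{Gamma}(D-j)$.

Standard rejection sampling [20] generates each entry in time $\mathrm{poly}(n)$, to accuracy $D^{-10}$ and with failure probability $D^{-10}$. We clip the outputs to $|\alpha_j|\le1$ and $0\le b_j\le2$. This changes them with negligible probability and ensures $\|X\|\le5$.

The number of eigenvalues below $x$ is the number of negative pivots in the recursion

$$
d_1=\alpha_1-x,\qquad d_{j+1}=\alpha_{j+1}-x-b_j^2/d_j .
$$

Round each pivot to a nearest nonzero multiple of $D^{-10}$. The result is the exact recursion for a matrix whose diagonal differs from that of $X$ by at most $D^{-10}$. It uses $O(n)$ bits of memory.

Running $n$ copies tests the joint distribution function of any $n$ eigenvalues, up to this shift. Nisan's generator therefore gives a matrix $X(J)$, depending on $\mathrm{poly}(n)$ signs, whose joint distribution functions match the GUE up to shifts and errors $O(D^{-9})$. Its entries are computable in polynomial time.

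Sparse Hamiltonian simulation has cost polylogarithmic in the inverse error [21]. It provides a polynomial-size circuit whose action on $\operatorname{ran}\Pi$ is within $D^{-10}$ of $e^{i(6+X(J))/40}$. Prepend $W$ and its inverse, and form (7).

For the analysis, modify the last gate by $O(D^{-10})$ so that the action on $\operatorname{ran}\Pi$ is exact. This is possible because two nearby isometries differ by a unitary near the identity. The modified gate need not be local, but the proof of Lemma 2 does not use locality.

Lemma 2 now applies with $\mathcal G=\operatorname{ran}\Pi$ and $\tau=0$. It gives the levels $e(x)$ for $x\in\operatorname{spec}X(J)$, all below $0.08/T^2$. All other levels are at least $1/(4T^2)$.

Take $E_*=e(-2)$ and $\kappa=e'(-2)$. The map $x\mapsto(e(x)-E_*)/\kappa$ is uniformly bi-Lipschitz on $[-5,5]$ and has slope one at $-2$. Condition (i) follows from the comparison with the GUE, including the counting bound obtained by summing the one-level distribution functions. Condition (ii) is exact by (9), with $u_i$ the eigenvectors of $X(J)$. Condition (iii) holds because $\gamma=D^{1/3}/T^2\to\infty$.

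Finally restore the last gate. The rescaled Hamiltonian changes by $O(T^2D^{-10})$. With probability tending to one, any fixed number of first gaps exceed $D^{-1}$. On that event, perturbation theory for the reduced resolvent bounds the change of the corresponding $\chi_i$ by $O(T^2D^{-7})$. All assertions persist. ∎

*Discussion:—* Few-body interactions and polynomially many independent couplings are compatible with a rigid Airy edge and with every order of the JT genus expansion. The distinction between dense and sparse edges therefore cannot follow from parameter counting alone.

The model also displays the collective fluctuations described in [2]. Multiply each $J_a$ in (1) by an independent amplitude $h_a$, uniform on $[1,2]$. The low band then shifts rigidly by $\frac12\sum_a(1-h_a)$, and its edge is washed out on averaging. The same $H_0$ gives either behavior, depending on the disorder distribution.

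Our Hamiltonians are engineered and rely on exponentially precise couplings. They do not contradict the description of generic models such as SYK in [2,3], and we make no claim about matter correlators or scrambling rates. The non-perturbative completion of JT gravity is not unique, and Theorem 2(c) concerns one choice. Whether (5) can hold with $\kappa\ge1/\mathrm{poly}(S)$ remains open.

## End matter: a finite matrix integral for JT gravity

We prove the Proposition. The loop-equation expansion follows the method of [22], and the edge comparison uses the transport idea of [23]. Those works treat a fixed potential, so we supply estimates that are uniform in our double scaling.

### The potential

Put

$$
\hbar=e^{-S},\qquad L=(16\hbar D)^{2/3},\qquad\Lambda=S^{3/2},\qquad I=[-1,\lceil L\rceil+1],
$$

and let $r(x)=\sqrt{|x(1-x/L)|}$ and $\langle x\rangle=\sqrt{1+x^2}$. We write $O(\hbar^\infty)$ for a quantity smaller than every power of $\hbar$. In particular, $L^{-1}=O(\hbar^\infty)$.

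Let $\theta_0$ be a smooth cutoff equal to one on $[-1/32,\Lambda]$ and supported in $[-1/16,\Lambda+1]$. Let $\theta_1$ be a fixed bump supported in $[1,2]$. Build both from $e^{-1/x}$, with values in $[0,1]$ and derivatives bounded independently of $S$. Define

$$
\mu(x)=\theta_0(x)\Big(\frac{\sinh2\pi\sqrt x}{2\pi\sqrt x}-1\Big)-c_S\,\theta_1\big(xe^{-10\sqrt\Lambda}\big),
$$

where $c_S$ is fixed by $\int_0^L\mu r=0$. Then $c_S\to0$, and $M_t=1+t\mu\ge\frac12$ for $0\le t\le1$. The size of the support of $\mu$, and each of its derivatives, are bounded by $e^{O(S^{3/4})}=\hbar^{-o(1)}$.

The density $\rho_t=M_tr/(2\pi\hbar)$ on $[0,L]$ has mass $D$. Let $\Omega_t(z)=\int\ln|z-y|\,\rho_t(y)\,dy$. Define $V_t=2\Omega_t$ on $[0,L]$ and continue it by

$$
V_t'-2\Omega_t'=\pm M_tr/\hbar, \tag{10}
$$

with the plus sign for $x>L$ and the minus sign for $x<0$. Then $V_0'=(x-L/2)/(\hbar\sqrt L)$ is a GUE potential, with edge scale $(L/4)D^{-2/3}=\Delta$. The JT ensemble is (3) with $V=V_1$.

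Introduce

$$
\delta\phi(x,y)=\frac{\phi(x)-\phi(y)}{x-y},\qquad\Xi_t\phi=V_t'\phi-2\int\delta\phi(\cdot,y)\rho_t(y)\,dy .
$$

Direct substitution gives

$$
V_t'=\Xi_0M_t,\qquad\Xi_t\phi=\Xi_0(M_t\phi). \tag{11}
$$

Thus $V_t$ is smooth and $|V_t'|\le D^C$ on $I$. Riemann sums with exponentially many terms evaluate it in polynomial space. The hypotheses of Theorem 1 hold with $n=S^3$.

All estimates below are uniform in $t$, which we often suppress.

### Rigidity

Let $\nu=\sum_i\delta_{\lambda_i}-\rho$, and define

$$
Q=\int_I\big|\nu((-\infty,x])\big|\,\frac{dx}{\langle x\rangle}.
$$

**Lemma 4.** *For every $p<\infty$, $\|Q\|_{L^p}\le C_pS^6$. The one-point density at the endpoints of $I$ is at most $e^{-c/\hbar}$.*

*Proof.* Write $\|P\|^2=\int_I|P|^2e^{-V}$. We need two polynomial estimates.

First, let $P_*$ be the monic polynomial of degree $D$ with zeros at the quantiles of $\rho$. Its zero-counting function differs from that of $\rho$ by at most one. Integration by parts gives

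$$
\big|\ln|P_*(z)|-\Omega(z)\big|\le C\ln D
$$

whenever $\mathrm{Im}\,z$ and $|z|$ lie between fixed powers of $D$. For real $x$, use $|P_*(x)|\le|P_*(x+i\eta)|$ and $\Omega(x+i\eta)\le\Omega(x)+\pi\eta\sup\rho$. Since $V\ge2\Omega$, we obtain $\|P_*\|\le D^C$.

Second, if $\deg P\le D$, then $\ln|P|-\Omega$ is subharmonic on the Riemann sphere minus $[0,L]$. Let $\omega$ be the density of harmonic measure seen from $z$. Jensen's inequality gives

$$
2(\ln|P|-\Omega)(z)\le\int_0^L\omega\ln\big(|P|^2e^{-V}\big)\le\ln\|P\|^2+\int_0^L\omega\ln\omega .
$$

If $z$ is at distance at least $D^{-4}$ from $[0,L]$, the Joukowski map gives $\omega\le D^C[x(L-x)]^{-1/2}$. Hence $\int\omega\ln\omega\le2\ln\int\omega^{3/2}\le C\ln D$, and

$$
|P(z)|e^{-\Omega(z)}\le D^C\|P\|. \tag{12}
$$

At $z=\infty$ this bounds the coefficient of $z^D$.

The standard orthogonal-polynomial formula for $q=2$ is

$$
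\Big\langle\prod_i|z-\lambda_i|^2\Big\rangle=\min_{P\text{ monic},\ \deg P=D}\|P\|^2\ \cdot\ \max_{\deg P\le D}\frac{|P(z)|^2}{\|P\|^2}.
$$

For $\mathrm{Im}\,z\ge D^{-4}$ and $|z|\le D^4$, the two estimates place this between $D^{-C}e^{2\Omega(z)}$ and $D^Ce^{2\Omega(z)}$.

The same bounds hold for the weight $e^{-V(x)}/|z-x|^2$, whose norms differ by at most a power of $D$. The expectation for that weight is the reciprocal of $\langle\prod_i|z-\lambda_i|^{-2}\rangle$. Consequently $u(z)=\nu(\ln|z-\cdot|)$ satisfies

$$
\langle e^{\pm2u(z)}\rangle\le D^C .
$$

Thus $\|u(z)\|_{L^p}\le C_p\ln D$. By harmonicity, $\|\nabla u(x+iy)\|_{L^p}\le C_p(\ln D)/y$ for $x\in I$ and $D^{-3}\le y\le D^3$.

The Poisson extension of $x\mapsto\nu((-\infty,x])$ is, up to sign, a harmonic conjugate of $u/\pi$. At height $D^3$ it is $O(1/D)$. At height $D^{-3}$ it differs from its boundary value by $O(1)$ in $L^1(I)$, since $\nu$ has total variation $2D$. Therefore

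$$
Q\le C+\int_I\frac{dx}{\langle x\rangle}\int_{D^{-3}}^{D^3}|\nabla u(x+iy)|\,dy,
$$

which gives $\|Q\|_{L^p}\le C_p(\ln D)^3$.

Finally, the one-point density is $e^{-V(x)}\max_{\deg P<D}|P(x)|^2/\|P\|^2$. Equations (10) and (12) give the endpoint bound. ∎

Since $\nu$ has mass zero, integration by parts yields

$$
|\nu^{\otimes k}(\Psi)|\le Q^k\sup\big|\langle x_1\rangle\cdots\langle x_k\rangle\,\partial_1\cdots\partial_k\Psi\big| . \tag{13}
$$

### Loop equations

For a symmetric Lipschitz observable $A$, put $\nabla_\phi A=\sum_i\phi(\lambda_i)\partial_iA$. Integration by parts in (3), with $V'=2\Omega'$ on $[0,L]$, gives

$$
\langle A\,\nu(\Xi\phi)\rangle=\langle A\,\nu^{\otimes2}(\delta\phi)\rangle+\langle\nabla_\phi A\rangle+O\big(e^{-c/\hbar}\sup|A|\sup|\phi|\big). \tag{14}
$$

Every observable below is bounded by a power of $D$, so the boundary term is negligible. Define

$$
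\mathcal T_Lf(x)=\frac1\pi\int_0^L\delta f(x,y)\frac{dy}{r(y)},\qquad B_L(f,h)=\frac1{2\pi}\int_0^L(\mathcal T_Lf)\,h'\,r\,dx .
$$

The classical inversion formula, which can be checked on Chebyshev polynomials, is $\Xi_0(\hbar\mathcal T_Lf)=f-\text{const}$. By (11), the choice $\phi=\hbar\mathcal T_Lf/M$ makes $\nu(\Xi\phi)=\nu(f)$.

Say that a smooth function has *order $s$* if $|f^{(j)}(x)|\le C_j\langle x\rangle^{s-j}$ for all $j$. Let $\mathcal S_k$ consist of functions with the corresponding product bounds of order $-1/4$ in each of $k$ variables. The best constants are its seminorms.

For $f$ of order $s\le0$,

$$
\big|(\langle x\rangle\partial_x)^a(\langle y\rangle\partial_y)^b\,\delta f(x,y)\big|\le C_{ab}\frac{\langle x\rangle^s+\langle y\rangle^s}{\langle x\rangle+\langle y\rangle}. \tag{15}
$$

Indeed, when $|x-y|\le(\langle x\rangle+\langle y\rangle)/4$, write $\delta f$ as an average of $f'$. Otherwise differentiate the quotient.

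For $s=-1/4$, the right side of (15) is $O(\langle x\rangle^{-1/2}\langle y\rangle^{-3/4})$. Integration in $y$ shows that $\mathcal T_L$ maps $\mathcal S_1$ to functions of order $-1/2$, uniformly in $L$. It also shows that $\mathcal T_L$ and $B_L$ differ by $O(L^{-1/4})$ from their $L=\infty$ versions $\mathcal T$ and $B$. Multiplication by $1/M$ costs a factor $\hbar^{-o(1)}$ in each seminorm. All these bounds persist with additional variables as parameters.

### The genus expansion

Set $t=1$. Let $C_k$ be the $k$th cumulant of $\nu$, viewed as a functional on $\mathcal S_k$. By Lemma 4 and (13), it is bounded by $\hbar^{-o(1)}$ times a seminorm.

Insert $A=\exp\sum_js_j\nu(f_j)$ in (14), divide by $\langle A\rangle$, and differentiate once in each $s_j$ at zero. For $\mathbf f=(f_1,\dots,f_k)$ this gives

$$
C_{k+1}(f,\mathbf f)=\mathbf 1_{k=1}B(f,f_1)+\hbar\,\mathcal N(\mathcal Tf/M;\mathbf f)+O(\hbar^\infty), \tag{16}
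$$

where

$$
\mathcal N(\phi;\mathbf f)=C_{k+2}(\delta\phi,\mathbf f)+\sum_{\mathbf f'\sqcup\mathbf f''=\mathbf f}\big[C(\cdot,\mathbf f')\otimes C(\cdot,\mathbf f'')\big](\delta\phi)+\sum_jC_k(\phi f_j',\mathbf f\setminus f_j).
$$

The exact finite-$L$ identity extends from products to arbitrary smooth functions on $I^{k+1}$. The bounds above therefore make (16) an identity of functionals on $\mathcal S_{k+1}$.

Without its error term, (16) has a unique formal power-series solution

$$
C_k=\sum_g\hbar^{2g-2+k}C_{g,k},\qquad C_{0,1}=0,\quad C_{0,2}=B .
$$

Each coefficient is bounded by $\hbar^{-o(1)}$ times a seminorm. Suppose that every $C_k$ agrees with this series up to $O(\hbar^{K-o(1)})$. Substitution in (16) improves the error to $O(\hbar^{K+1-o(1)})$. The case $K=0$ is the bound already proved. Thus the series is asymptotic to all orders.

It remains to identify its coefficients. Put $f_z(x)=(x+z^2)^{-1}$, with $\mathrm{Re}\,z>0$ and $z\notin\mathbb R$, and let $R_{g,k}=C_{g,k}(f_{z_1},\dots,f_{z_k})$. By the Helffer–Sjöstrand formula, these transforms determine a continuous functional on compactly supported functions. By approximation, they determine it on all functions of order $-1/2$ in each variable, a class preserved by the recursion.

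Elementary calculation gives

$$
\mathcal Tf_z=-\frac{f_z}z,\qquad\delta f_z=-f_z\otimes f_z,\qquad f_zf_w'=\partial_{w^2}\frac{f_z-f_w}{w^2-z^2},\qquad R_{0,2}=\frac1{4zw(z+w)^2}.
$$

We show inductively that, for $2g-2+k>0$,

$$
R_{g,k}=\int_{\mathbb R_+^k}V_{g,k}(b)\prod_i\frac{e^{-b_iz_i}}{2z_i}\,b_i\,db_i . \tag{17}
$$

The right side is an odd polynomial in each $1/z_i$.

Let $\mathcal N_g$ be the coefficient of $\mathcal N$ that determines $C_{g,k+1}$, and take $f_j=f_{w_j}$. The preceding identities give

$$
\mathcal N_g(f_z;\mathbf f)=-\mathcal F(z)+\mathcal E(z),
$$

where $\mathcal E$ is even, rational and regular at zero, and

$$
\mathcal F(z)=R_{g-1,k+2}(z,z,\mathbf w)+\sum_{\substack{g'+g''=g\\ \mathbf w'\sqcup\mathbf w''=\mathbf w}}\tilde R_{g'}(z,\mathbf w')\,\tilde R_{g''}(z,\mathbf w'').
$$

Here $\tilde R=R$, except that $\tilde R_{0,2}=R_{0,2}+\frac12(z^2-w^2)^{-2}$ is the odd part of $R_{0,2}$ in $z$.

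By induction, $\mathcal N_g(f_z;\mathbf f)$ is even and rational. Its original divided-difference form is regular at $z=w_j$, so by evenness it is regular at $z=-w_j$. It also vanishes at infinity. It is therefore a polynomial in $z^{-2}$, which means that $\mathcal N_g(\phi;\mathbf f)$ depends only on finitely many derivatives of $\phi$ at zero.

Near zero, $M(-z^2)=\sin(2\pi z)/(2\pi z)$. Taking $\phi=-f_z/(zM)$ gives

$$
R_{g,k+1}(z,\mathbf w)=\frac1z\Big[\frac{2\pi z}{\sin2\pi z}\,\mathcal F(z)\Big]_-, \tag{18}
$$

where $[\ ]_-$ denotes the principal part at zero.

For $2^kz_1\cdots z_kR_{g,k}$, this is topological recursion on the curve $x=z^2$, $y=\sin(2\pi z)/4\pi$. By the theorem of Eynard and Orantin, based on Mirzakhani's recursion [24], its solution is (17), in the normalization of [1]. For example, (18) gives $R_{1,1}=(3+2\pi^2z^2)/(48z^5)$.

The functional with transform $z^{-2l-1}$ is

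$$
f\mapsto\frac{(-1)^l}{\sqrt\pi\,\Gamma(l+\frac12)}\int_0^\infty f^{(l)}(x)\,\frac{dx}{\sqrt x}.
$$

Apply it to $e^{-\beta x}$, cut off smoothly to the left of $I$. The result is $\beta^{l-1/2}/\Gamma(l+\frac12)$, the inverse Laplace transform of $z^{-2l-1}$ in $z^2$. The inverse transform of $e^{-bz}/2z$ is $e^{-b^2/4\beta}/(2\sqrt{\pi\beta})$. Hence (17) gives exactly $Z_{g,k}$. Similarly, Fubini's theorem and the formula for $R_{0,2}$ give $B(e^{-\beta_1x},e^{-\beta_2x})=Z_{0,2}$.

Finally, the choice $\Lambda=S^{3/2}$ ensures that

$$
\int e^{-\beta x}\rho_1(x)\,dx=\hbar^{-1}Z_{0,1}(\beta)+O(\hbar^\infty).
$$

Expanding one order beyond genus $G$ removes the $o(1)$ from the exponent of the remainder. This proves (5) for the matrix integral.

### Edge states

Let $\Sigma=\sum_j(1+\lambda_j^2/\Delta^2)^{-1}$, and let $A$ be a fixed smooth, compactly supported function of $(\lambda_1/\Delta,\dots,\lambda_K/\Delta,\Sigma)$. Then

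$$
|\nabla_\phi A|\le C\Delta^{-1}\sup|\phi| . \tag{19}
$$

We show that $\langle A\rangle_t$ is asymptotically independent of $t$.

Define $\psi(x)=r(x)^{-1}\int_0^x\mu r$. It is smooth and vanishes to the right of the support of $\mu$. It has order $-1/2$ with seminorms $\hbar^{-o(1)}$. Since $\mu(0)=0$,

$$
|\psi(x)|\le\hbar^{-o(1)}\min(x^2,1). \tag{20}
$$

Write

$$
\Xi_0\psi=(V_0'-2\Omega_0')\psi+2\,\mathrm{p.v.}\!\int\frac{\psi(y)\rho_0(y)}{x-y}\,dy .
$$

Using $(r\psi)'=r\mu$ and (10), we get $(\Xi_0\psi)'=\Xi_0\mu$. By (11), $\phi=\psi/M_t$ therefore solves $\Xi_t\phi=\partial_tV_t+\text{const}$. With $A^\circ=A-\langle A\rangle_t$, equation (14) gives

$$
-\partial_t\langle A\rangle_t=\langle A^\circ\nu^{\otimes2}(\delta\phi)\rangle+\langle\nabla_\phi A\rangle+O(\hbar^\infty). \tag{21}
$$

For the first term, apply (14) once more. For a product $f\otimes h$, with $v=\mathcal T_Lf/M_t$, it reads

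$$
\langle A^\circ\nu(f)\nu(h)\rangle=\hbar\big\langle A^\circ\nu^{\otimes3}(\delta v\otimes h)+A^\circ\nu(vh')+\nu(h)\nabla_vA\big\rangle+O(\hbar^\infty).
$$

The term $B_L(f,h)\langle A^\circ\rangle$ vanishes. This identity extends linearly and by approximation to $\delta\phi$ in place of $f\otimes h$. By (13), (15) and (19), the first term of (21) is $O(\hbar^{1-o(1)}/\Delta)=O(\hbar^{1/3-o(1)})$.

In the second term, the first $K$ arguments of $A$ contribute $\hbar^{-o(1)}\Delta$, by (20). The argument $\Sigma$ contributes at most

$$
\hbar^{-o(1)}\sum_j\frac{\min(|\lambda_j|,1)}{1+\lambda_j^2/\Delta^2}\le\hbar^{1/6-o(1)}\,\Sigma+\hbar^{7/6-o(1)}\sum_j\frac1{1+\lambda_j^2},
$$

where we split the sum at $|\lambda_j|=\hbar^{1/6}$. On the support of $A$, the variable $\Sigma$ is bounded. The last sum has mean at most $\hbar^{-1-o(1)}$, by Lemma 4 and the formula for $\rho_t$. Integrating (21) therefore gives

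$$
\langle A\rangle_1-\langle A\rangle_0=O(\hbar^{1/6-o(1)}).
$$

At $t=0$ we have the GUE conditioned to lie in $I$, an event whose probability tends to one. By the GUE facts following Lemma 3,

$$
(\lambda_1/\Delta,\dots,\lambda_K/\Delta,\Sigma)\Longrightarrow\Big(a_1,\dots,a_K,\sum_j(1+a_j^2)^{-1}\Big).
$$

The same convergence thus holds at $t=1$. The limiting series converges almost surely, so condition (i) follows. This completes the proof of the Proposition. ∎
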